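\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\expn}{\operatorname{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sys}{\boldsymbol{\Sigma}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{bem}{Remark}

\begin{document}

\title{Balanced Truncation is $\mathcal H_2$ Quasi-Optimal under a Damping Penalty, with Error Bounds for the Time-Limited Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balanced truncation (BT) selects states by their Hankel singular values $\sigma_j$, but the standard formula for its $\mathcal H_2$ error weights these values with a mixed Gramian that is not known in advance. We remove this weight and identify an $\mathcal H_2$ problem that BT solves up to an absolute constant. Charge a model its squared $\mathcal H_2$ error plus $2\gamma^2$ times its total damping, the modulus of the sum of its poles. For every asymptotically stable continuous-time linear system, BT at the threshold $\gamma$ costs at most $18$ times as much as any asymptotically stable model of any order. Its error at order $r$ is at most $4\sigma_{r+1}|\trace A|^{1/2}$, and at most $4(\sigma_{r+1}\|B\|_F\|C\|_F)^{1/2}$ if $A+A^T\le0$. The trace bound also holds for mean square asymptotically stable stochastic systems. For time-limited BT we obtain a bound that needs no stability but contains a factor computed from the reduced Gramian. This factor cannot be omitted, even if $A$ is symmetric and negative definite.
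\end{abstract}

\section{Introduction}
We consider a linear, time-invariant system
\begin{align}\label{lti}
\sys:\quad \dot x(t)=Ax(t)+Bu(t),\quad x(0)=0,\quad y(t)=Cx(t),
\end{align}
with a minimal realization $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$ and impulse response $h(t)=C\expn^{At}B$. Fix a horizon $\bar T\in(0,\infty]$. Whenever $\bar T=\infty$, the matrix $A$ is assumed to be Hurwitz. The Gramians
\begin{align*}
P=\int_0^{\bar T}\expn^{At}BB^T\expn^{A^Tt}dt,\qquad Q=\int_0^{\bar T}\expn^{A^Tt}C^TC\expn^{At}dt
\end{align*}
are positive definite and satisfy
\begin{align}\label{lyap}
AP+PA^T=-BB^T+FF^T,\qquad A^TQ+QA=-C^TC+G^TG.
\end{align}
Here $F=\expn^{A\bar T}B$ and $G=C\expn^{A\bar T}$, and both vanish for $\bar T=\infty$. In balanced coordinates we have $P=Q=\Sigma=\diag(\sigma_1,\ldots,\sigma_n)$ with $\sigma_1\ge\ldots\ge\sigma_n>0$. We set $\sigma_0=\infty$ and $\sigma_{n+1}=0$. In these coordinates, write
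\begin{align*}
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad
B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\quad
C=\begin{bmatrix}C_1&C_2\end{bmatrix},\quad
\Sigma=\begin{bmatrix}\Sigma_1&\\&\Sigma_2\end{bmatrix}
\end{align*}
with $A_{11}\in\R^{r\times r}$. The reduced model $\sys_r=(A_{11},B_1,C_1)$, with impulse response $h_r$, is the balanced truncation (BT) of~\cite{moore} if $\bar T=\infty$. For finite $\bar T$ it is the time-limited balanced truncation (TLBT) of~\cite{gawronski}. We study the $\mathcal H_2$-type error
\begin{align*}
\epsilon:=\|h-h_r\|_{L^2_{\bar T}}=\Big(\int_0^{\bar T}\|h(t)-h_r(t)\|_F^2\,dt\Big)^{1/2},
\end{align*}
which controls the output through $\sup_{t\le\bar T}\|y(t)-y_r(t)\|_2\le\epsilon\|u\|_{L^2_{\bar T}}$.

For BT with $\sigma_r>\sigma_{r+1}$, the matrix $A_{11}$ is Hurwitz~\cite{pernebo} and the $\mathcal H_\infty$ error is at most $2(\sigma_{r+1}+\ldots+\sigma_n)$, see~\cite{enns,glover}. In $\mathcal H_2$ one has the representation~\cite{antoulas}
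\begin{align}\label{old}
\epsilon^2=\trace\big(\Sigma_2(B_2B_2^T+2P_{M,2}A_{21}^T)\big),
\end{align}
where $P_{M,2}$ consists of the last $n-r$ rows of $\int_0^\infty\expn^{At}BB_1^T\expn^{A_{11}^Tt}dt$. It has been applied to inhomogeneous initial conditions~\cite{bgm} and extended to stochastic systems~\cite{bennerredmann}. Redmann and K\"urschner~\cite{rk} found its counterpart for TLBT, which contains additional remainder terms. On this basis they proposed to choose $r$ from the time-limited singular values when $A$ is Hurwitz.

Such a rule presupposes that the matrix multiplying $\Sigma_2$ is of moderate size, and \eqref{old} does not tell whether it is. The first summand consists of the quantities by which Kabamba~\cite{kabamba} ranks the states. It can tend to zero while the error does not, see Section~\ref{sec:ex}. Other $L^2$ bounds for the impulse response rest on the sum of the neglected singular values~\cite{gcp,hra}. Related estimates are available for weighted automata~\cite{balle} and, in terms of the trace norm of the Hankel operator of the error, for stochastic systems~\cite{becker}. For TLBT, Redmann~\cite{redmann} bounded the $L^2_{\bar T}$ gain of the error by $2c_{\bar T}(\sigma_{r+1}+\ldots+\sigma_n)$, where
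\begin{align}\label{cT}
c_{\bar T}=\exp\Big(\tfrac{\bar T}{2}\max\big\{\|GQ^{-1/2}\|_2^2,\|P^{-1/2}F\|_2^2\big\}\Big).
\end{align}
Optimality in $\mathcal H_2$ is usually pursued by different methods, which aim at first order conditions~\cite{irka}. We know of no earlier result that makes BT optimal for an $\mathcal H_2$ problem up to an absolute constant.\smallskip

Our main result is of this kind. For a model $\tilde\sys=(\tilde A,\tilde B,\tilde C)$ with Hurwitz $\tilde A$ and impulse response $\tilde h$, we call $|\trace\tilde A|$ its \emph{total damping}. It is the sum of the decay rates of the poles. For $\gamma>0$ we define the cost
\begin{align}\label{cost}
J_\gamma(\tilde\sys):=\int_0^\infty\|h(t)-\tilde h(t)\|_F^2\,dt+2\gamma^2|\trace\tilde A|.
\end{align}
Theorem~\ref{thm:main} states that for $\bar T=\infty$ and $\sigma_{r+1}\le\gamma\le\sigma_r$,
\begin{align*}
J_\gamma(\sys_r)\le18\,\inf J_\gamma(\tilde\sys),
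\end{align*}
where the infimum runs over all asymptotically stable models of all orders. Up to constants, no other penalty that is a sum over the poles has this property. For $\bar T=\infty$ we also obtain the a priori bounds
\begin{align*}
\epsilon\le4\sigma_{r+1}|\trace A|^{1/2}\qquad\text{and}\qquad
\epsilon\le4\big(\sigma_{r+1}\|B\|_F\|C\|_F\big)^{1/2},
\end{align*}
the second one for realizations with $A+A^T\le0$. Neither needs a gap between the singular values or a sum over the neglected ones. The first extends to mean square asymptotically stable stochastic systems with the standard Gramians.

In Section~\ref{sec:tl} the same technique gives a bound for TLBT. In place of the exponential \eqref{cT}, it contains an explicit rate, which enters polynomially, and the size of the reduced Gramian relative to $\Sigma_1$. Section~\ref{sec:pr} explains how to evaluate the bounds. Section~\ref{sec:ex} discusses their sharpness and shows that small time-limited singular values alone do not guarantee a small error.

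\section{$\mathcal H_2$ Error Bounds and Quasi-Optimality of Balanced Truncation}\label{sec:bt}
Unless stated otherwise, $(A,B,C)$ is balanced and $a_{jj}$ denotes a diagonal entry of $A$. The preparations up to Lemma~\ref{lem:cut} apply to every horizon. We write \eqref{lyap} as
\begin{align}\label{bal}
A\Sigma+\Sigma A^T=-\mathcal B,\qquad A^T\Sigma+\Sigma A=-\mathcal C,
\end{align}
with $\mathcal B=BB^T-FF^T$ and $\mathcal C=C^TC-G^TG$. As in the time domain analysis of~\cite{redmann}, we follow the difference of the full and the reduced state. For an impulse it is
\begin{align*}
X(t):=\expn^{At}B-\begin{bmatrix}\expn^{A_{11}t}B_1\\0\end{bmatrix},
\end{align*}
and it satisfies
\begin{align}\label{Xeq}
\dot X=AX+\begin{bmatrix}0\\A_{21}\expn^{A_{11}t}B_1\end{bmatrix},\qquad
X(0)=\begin{bmatrix}0\\B_2\end{bmatrix},\qquad CX=h-h_r.
\end{align}
We introduce
\begin{align}\label{kappa}
P_r:=\int_0^{\bar T}\expn^{A_{11}t}B_1B_1^T\expn^{A_{11}^Tt}dt,\qquad
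\kappa:=\big\|\Sigma_1^{-1/2}P_r\Sigma_1^{-1/2}\big\|_2^{1/2}.
\end{align}
The two summands of $X$ have the Gramians $\Sigma$ and $\diag(P_r,0)\le\kappa^2\Sigma$. Hence every complex matrix $L$ with $n$ columns satisfies
\begin{align}\label{gram}
\|LX\|_{L^2_{\bar T}}\le(1+\kappa)\|L\Sigma^{1/2}\|_F.
\end{align}

The projection onto the first $r$ coordinates removes the forcing term in \eqref{Xeq}, but its commutator with $A$ can be large if $\sigma_r$ is close to $\sigma_{r+1}$. We therefore use a smooth cutoff. Fix $\gamma>0$ with $\gamma\ge\sigma_{r+1}$ and set
\begin{align*}
\theta_j:=\sigma_j^2/\gamma^2,\qquad
\Gamma:=\diag\big(\max\{0,1-\theta_j^{-1}\}^2\big),\qquad \Psi:=I-\Gamma.
\end{align*}
Then $0\le\Gamma\le I$ and the last $n-r$ diagonal entries of $\Gamma$ vanish. Thus \eqref{Xeq} gives
\begin{align}\label{GX}
\Gamma\dot X=\Gamma AX,\qquad \Gamma X(0)=0.
\end{align}
Estimating commutators by writing a function of a matrix through resolvents is a classical device, see, e.g.,~\cite{birman}. Our cutoff is chosen so that this can be done in closed form. Let $\langle\cdot\rangle$ denote the mean over the unit circle $|z|=1$, and put
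\begin{align*}
K_z:=\diag\Big(\frac{1+z}{1+\theta_jz}\Big),
\end{align*}
which is bounded on the circle.

\begin{lem}\label{lem:cut}
If \eqref{bal} holds, then
\begin{align}
\big\langle|(K_z)_{jj}|^2\big\rangle&=\frac{2\min\{1,\theta_j^{-1}\}}{1+\theta_j},\label{mean}\\
A^T\Sigma\Psi+\Sigma\Psi A&=-\big\langle K_z(\mathcal C+z\gamma^{-2}\Sigma\mathcal B\Sigma)K_z\big\rangle,\label{id1}\\
A\Psi-\Psi A&=\gamma^{-2}\big\langle zK_z(\mathcal B\Sigma-\Sigma\mathcal C)K_z\big\rangle.\label{id2}
\end{align}
\end{lem}
\begin{proof}
For $0<\theta<1$ we have
\begin{align*}
\frac{1+z}{1+\theta z}=1+(1-\theta)\sum_{k\ge1}(-\theta)^{k-1}z^k.
\end{align*}
By Parseval's identity its mean square is $1+(1-\theta)^2/(1-\theta^2)=2/(1+\theta)$. The case $\theta>1$ follows from $|1+\theta z|=\theta|1+\theta^{-1}z|$, and the case $\theta=1$ is trivial. This proves \eqref{mean}.

The mean of $(1+z)^2/(1+\theta z)$ is the sum of the residues of $(1+z)^2/(z(1+\theta z))$ in the unit disc. The origin contributes $1$. If $\theta>1$, the pole $-1/\theta$ contributes $-(1-\theta^{-1})^2$. With $w=z/\gamma^2$ and $R_z=(I+w\Sigma^2)^{-1}$, $z\ne-1$, we conclude that
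\begin{align*}
\Psi=\big\langle(1+z)^2R_z\big\rangle,\qquad K_z=(1+z)R_z.
\end{align*}
Moreover, \eqref{bal} yields
\begin{align*}
R_z^{-1}(A^T\Sigma R_z+\Sigma R_zA)R_z^{-1}
&=A^T\Sigma+\Sigma A+w\Sigma(\Sigma A^T+A\Sigma)\Sigma\\
&=-\mathcal C-w\Sigma\mathcal B\Sigma,\\
R_z^{-1}(AR_z-R_zA)R_z^{-1}&=w(\Sigma^2A-A\Sigma^2)=w(\mathcal B\Sigma-\Sigma\mathcal C).
\end{align*}
Multiplying by $K_z$ from both sides and taking the mean gives \eqref{id1} and \eqref{id2}.
\end{proof}

For the rest of this section let $\bar T=\infty$. Then $\mathcal B$ and $\mathcal C$ are positive semidefinite, so that $a_{jj}\le0$ and
\begin{align}\label{diagonal}
\mathcal B_{jj}=\mathcal C_{jj}=2|a_{jj}|\sigma_j.
\end{align}
By the upper left block of \eqref{bal}, the integrand in \eqref{kappa} is the derivative of $-\expn^{A_{11}t}\Sigma_1\expn^{A_{11}^Tt}$. Therefore $P_r\le\Sigma_1$ and $\kappa\le1$, even if $\sigma_r=\sigma_{r+1}$.

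Consider the energy $\mathcal V:=\trace(X^T\Sigma\Gamma X)\ge0$. By \eqref{GX} and \eqref{id1}, we have $\mathcal V(0)=0$ and
\begin{align}
\dot{\mathcal V}&=\trace\big(X^T(A^T\Sigma\Gamma+\Sigma\Gamma A)X\big)\nonumber\\
&=-\|CX\|_F^2+\big\langle\trace\big(X^TK_z(\mathcal C+z\gamma^{-2}\Sigma\mathcal B\Sigma)K_zX\big)\big\rangle\nonumber\\
&\le-\|CX\|_F^2+\big\langle\|\mathcal C^{1/2}K_zX\|_F^2+\gamma^{-2}\|\mathcal B^{1/2}\Sigma K_zX\|_F^2\big\rangle.\label{energy}
\end{align}
The last step uses $|\trace(L^TL)|\le\|L\|_F^2$ for complex $L$. We integrate over $[0,t]$, drop $\mathcal V(t)\ge0$ and let $t\to\infty$. Then \eqref{gram}, \eqref{mean} and \eqref{diagonal} give
\begin{align*}
\epsilon^2\le4\sum_{j=1}^n\sigma_j(\mathcal C_{jj}+\theta_j\mathcal B_{jj})\frac{2\min\{1,\theta_j^{-1}\}}{1+\theta_j}
=16\sum_{j=1}^n|a_{jj}|\sigma_j^2\min\{1,\theta_j^{-1}\}.
\end{align*}
This proves our first bound.

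\begin{thm}\label{thm:upper}
Let $A$ be Hurwitz, $\bar T=\infty$, $\gamma>0$ and $\gamma\ge\sigma_{r+1}$. Then
\begin{align}\label{mu}
\epsilon^2\le16\mu(\gamma),\qquad\mu(\gamma):=\sum_{j=1}^n|a_{jj}|\min\{\sigma_j,\gamma\}^2.
\end{align}
In particular, for $r<n$,
\begin{align}\label{tracebound}
\epsilon^2\le8\trace(\Sigma_2B_2B_2^T)+16\sigma_{r+1}^2|\trace A_{11}|\le16\sigma_{r+1}^2|\trace A|.
\end{align}
\end{thm}

Compared with \eqref{old}, both the mixed Gramian and $A_{21}$ have disappeared. We show next that $\mu(\gamma)$ is also a lower bound for the cost of every model. It is convenient to work with
\begin{align*}
\rho(\gamma):=\sum_{j=1}^n2|a_{jj}|\frac{\sigma_j^2\gamma^2}{\sigma_j^2+\gamma^2}\ \ge\ \mu(\gamma).
\end{align*}
By \eqref{diagonal}, this quantity has the coordinate-free expressions
\begin{align}\label{rho}
\rho(\gamma)=\gamma^2\trace\big(B^T(P+\gamma^2Q^{-1})^{-1}B\big)=\trace\big(C(P^{-1}+\gamma^{-2}Q)^{-1}C^T\big).
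\end{align}
For every splitting $B=B_a+B_b$ we have
\begin{align}\label{split}
\gamma^2\trace\big(B^T(P+\gamma^2Q^{-1})^{-1}B\big)\le\trace(B_a^TQB_a)+\gamma^2\trace(B_b^TP^{-1}B_b).
\end{align}
Indeed, in balanced coordinates \eqref{split} follows by applying the Cauchy--Schwarz inequality
\begin{align*}
\|v+w\|_2^2\le(\sigma_j^{-1}+\gamma^{-2}\sigma_j)\big(\sigma_j\|v\|_2^2+\gamma^2\sigma_j^{-1}\|w\|_2^2\big)
\end{align*}
to the $j$th rows of $B_a$ and $B_b$. This argument is valid for any pair of positive definite matrices $P,Q$.

\begin{lem}\label{lem:lower}
Let $A$ be Hurwitz and $\bar T=\infty$. Every model $\tilde\sys$ with Hurwitz $\tilde A$ satisfies $J_\gamma(\tilde\sys)\ge\rho(\gamma)$ for all $\gamma>0$.
\end{lem}
\begin{proof}
Restricting $\tilde\sys$ to its reachable subspace preserves $\tilde h$ and does not increase $|\trace\tilde A|$. After a change of coordinates we may therefore assume that its reachability Gramian is $I$, that is, $\tilde A+\tilde A^T=-\tilde B\tilde B^T$. The mixed Gramian $M=\int_0^\infty\expn^{At}B\tilde B^T\expn^{\tilde A^Tt}dt$ satisfies
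\begin{align*}
AM+M\tilde A^T=-B\tilde B^T,\qquad\begin{bmatrix}P&M\\M^T&I\end{bmatrix}\ge0.
\end{align*}
We choose $B_b=M\tilde B$ and $B_a=B-B_b$. Since $M^TP^{-1}M\le I$,
\begin{align}\label{part1}
\trace(B_b^TP^{-1}B_b)\le\|\tilde B\|_F^2=2|\trace\tilde A|.
\end{align}
For $Z=P-MM^T$ we find
\begin{align*}
AZ+ZA^T=-BB^T+M(\tilde A+\tilde A^T)M^T+B\tilde B^TM^T+M\tilde BB^T=-B_aB_a^T.
\end{align*}
Multiplying by $Q$ and taking the trace gives $\trace(B_a^TQB_a)=\trace(CZC^T)$. Consequently,
\begin{align}
\int_0^\infty\|h-\tilde h\|_F^2\,dt&=\trace(CPC^T)+\trace(\tilde C\tilde C^T)-2\trace(CM\tilde C^T)\nonumber\\
&=\trace(CZC^T)+\|CM-\tilde C\|_F^2\ \ge\ \trace(B_a^TQB_a).\label{part2}
\end{align}
The claim follows by inserting \eqref{part1} and \eqref{part2} into \eqref{split}.
\end{proof}

We can now state the main result. The zero model, of order $0$ and total damping $0$, is admitted as a competitor. The cost $J_\gamma(\sys_r)$ is given by \eqref{cost} also if $\sigma_r=\sigma_{r+1}$.

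\begin{thm}\label{thm:main}
Let $A$ be Hurwitz, $\bar T=\infty$, $0\le r\le n$, $\gamma>0$ and $\sigma_{r+1}\le\gamma\le\sigma_r$. Then every model $\tilde\sys$ with Hurwitz $\tilde A$, of any order, satisfies
\begin{align*}
J_\gamma(\sys_r)\le18\mu(\gamma)\le18J_\gamma(\tilde\sys).
\end{align*}
\end{thm}
\begin{proof}
Since $\gamma\le\sigma_r$, the first $r$ summands of $\mu(\gamma)$ add up to $\gamma^2|\trace A_{11}|$. Thus
\begin{align}\label{budget}
\gamma^2|\trace A_{11}|\le\mu(\gamma).
\end{align}
Together with Theorem~\ref{thm:upper} this gives the first inequality. The second follows from Lemma~\ref{lem:lower} and $\mu\le\rho$.
\end{proof}

The same estimates compare the errors directly, either at a prescribed total damping or at a prescribed order.

\begin{cor}\label{cor}
Let $A$ and $\tilde A$ be Hurwitz, $\bar T=\infty$ and $r<n$.
\begin{enumerate}
\item[(i)] If $|\trace\tilde A|\le\frac14|\trace A_{11}|$, then $\epsilon\le4\sqrt2\,\|\sys-\tilde\sys\|_{\mathcal H_2}$, whatever the order of $\tilde\sys$.
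\item[(ii)] If $\tilde\sys$ has order $k\le r$, then
\begin{align*}
\epsilon^2\le16\int_0^\infty\Big(1+\frac{2|\trace\tilde A|\,t}{r+1-k}\Big)\|h(t)-\tilde h(t)\|_F^2\,dt.
\end{align*}
\end{enumerate}
\end{cor}
\begin{proof}
Take $\gamma=\sigma_{r+1}$. In case (i), inequality \eqref{budget} gives $2\gamma^2|\trace\tilde A|\le\mu(\gamma)/2$. Hence $\|\sys-\tilde\sys\|^2_{\mathcal H_2}\ge\mu(\gamma)/2\ge\epsilon^2/32$.

For (ii), recall that the $\sigma_j$ are the singular values of the integral operator on $L^2(0,\infty)$ with kernel $h(t+s)$. The kernel $\tilde h(t+s)$ has rank at most $k$. Best approximation in the Hilbert--Schmidt norm therefore gives
\begin{align*}
(r+1-k)\sigma_{r+1}^2\le\sum_{j>k}\sigma_j^2\le\int_0^\infty t\,\|h(t)-\tilde h(t)\|_F^2\,dt.
\end{align*}
Insert this into $\epsilon^2\le16\mu(\gamma)\le16J_\gamma(\tilde\sys)$.
\end{proof}

Part (ii) applies in particular to a globally $\mathcal H_2$-optimal model of order $r$. BT can be much worse than such a model only if the product of its total damping and the mean time of its error is large.

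\begin{bem}
The penalty in \eqref{cost} is forced. Suppose that the comparison in Theorem~\ref{thm:main} holds with some constant $c$ for a penalty $\gamma^2\sum_i\phi(\lambda_i)$, where $\lambda_i$ are the eigenvalues of $\tilde A$ and $\phi(\lambda)=\phi(\bar\lambda)\ge0$. Take
\begin{align*}
A=\begin{bmatrix}-\alpha&\omega\\-\omega&-\alpha\end{bmatrix},\qquad B=C=\sqrt{2\alpha}\,I,\qquad\alpha>0.
\end{align*}
Then $\Sigma=I$, so both $r=0$ and $r=2$ are admissible for $\gamma=1$. Their costs are $4\alpha$ and $2\phi(-\alpha+i\omega)$. Hence $2\alpha/c\le\phi(-\alpha+i\omega)\le2c\alpha$. In particular, the order ($\phi\equiv1$) cannot replace the total damping.
\end{bem}

The trace in \eqref{tracebound} typically grows when a spatial discretization is refined. For dissipative realizations it can be avoided.

\begin{thm}\label{thm:diss}
Let $\bar T=\infty$ and $r<n$. Let $(A,B,C)$ be a minimal, not necessarily balanced realization with Hurwitz $A$ and $A+A^T\le0$. Then
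\begin{align}\label{dissbound}
\epsilon^2\le16\,\sigma_{r+1}\|B\|_F\|C\|_F.
\end{align}
\end{thm}
\begin{proof}
Let $\gamma=\sigma_{r+1}$ and $Y=(P^{-1}+\gamma^{-2}Q)^{-1}$, so that $0<Y\le P$. By \eqref{lyap},
\begin{align*}
A^TY^{-1}+Y^{-1}A=-P^{-1}BB^TP^{-1}-\gamma^{-2}C^TC\le-\gamma^{-2}C^TC.
\end{align*}
We multiply by $Y$ from both sides and subtract the result from the equation for $P$. This gives
\begin{align*}
A(P-Y)+(P-Y)A^T\ge-BB^T+\gamma^{-2}YC^TCY.
\end{align*}
The trace of the left-hand side is $\trace((A+A^T)(P-Y))\le0$. Therefore $\|YC^T\|_F\le\gamma\|B\|_F$. By \eqref{rho},
\begin{align*}
\mu(\gamma)\le\rho(\gamma)=\trace(CYC^T)\le\gamma\|B\|_F\|C\|_F,
\end{align*}
and Theorem~\ref{thm:upper} completes the proof.
\end{proof}

We close this section with the stochastic system
\begin{align*}
dx=(Ax+Bu)\,dt+\sum_kN_kx\,dw_k,\qquad y=Cx,
\end{align*}
driven by finitely many independent standard Wiener processes. Its standard Gramians solve
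\begin{align*}
AP+PA^T+\sum_kN_kPN_k^T&=-BB^T,\\
A^TQ+QA+\sum_kN_k^TQN_k&=-C^TC.
\end{align*}
BT balances them and also truncates each $N_k$ to its upper left block $N_{k,11}$. Let $\Phi$ and $\Phi_r$ be the fundamental solutions of the full and the reduced equation. The quantity that enters the output bound of~\cite{bennerredmann} is
\begin{align*}
\epsilon_s^2:=\mathbb E\int_0^\infty\|C\Phi(t)B-C_1\Phi_r(t)B_1\|_F^2\,dt.
\end{align*}

\begin{thm}
Let the stochastic system be mean square asymptotically stable with $P,Q>0$, and let $r<n$. With $\mu$ formed from its balanced realization,
\begin{align*}
\epsilon_s^2\le16\mu(\sigma_{r+1})\le16\sigma_{r+1}^2|\trace A|.
\end{align*}
\end{thm}
\begin{proof}
Equations \eqref{bal} and \eqref{diagonal} hold with the positive semidefinite matrices $\mathcal B=BB^T+\sum_kN_k\Sigma N_k^T$ and $\mathcal C=C^TC+\sum_kN_k^T\Sigma N_k$. So Lemma~\ref{lem:cut} applies. Define $X$ with $\Phi$ and $\Phi_r$ in place of the matrix exponentials.

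Let $\mathcal L(Z)=A_{11}Z+ZA_{11}^T+\sum_kN_{k,11}ZN_{k,11}^T$. It\^o's formula gives $\expn^{t\mathcal L}(Z)=\mathbb E[\Phi_rZ\Phi_r^T]$, so $\expn^{t\mathcal L}$ preserves semidefiniteness. The upper left block of \eqref{bal} shows $B_1B_1^T\le-\mathcal L(\Sigma_1)$. Hence
\begin{align*}
\mathbb E\int_0^t\Phi_rB_1B_1^T\Phi_r^T\,ds\le\Sigma_1-\expn^{t\mathcal L}(\Sigma_1)\le\Sigma_1.
\end{align*}
The same argument bounds the Gramian of $\Phi B$ by $\Sigma$. Thus \eqref{gram} holds in mean square with $\kappa=1$.

The first $r$ rows of $dX$ and of $AX\,dt+\sum_kN_kX\,dw_k$ agree. For $\mathcal V=\mathbb E\trace(X^T\Sigma\Gamma X)$ we therefore obtain $\mathcal V(0)=0$ and
\begin{align*}
\dot{\mathcal V}=\mathbb E\trace\Big(X^T\Big(A^T\Sigma\Gamma+\Sigma\Gamma A+\sum_kN_k^T\Sigma\Gamma N_k\Big)X\Big).
\end{align*}
Since $\Sigma\Gamma\le\Sigma$, the inner matrix is at most $-C^TC-(A^T\Sigma\Psi+\Sigma\Psi A)$. So \eqref{energy} holds with the expectation taken on the right, and we conclude as for Theorem~\ref{thm:upper}.
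\end{proof}

\section{$\mathcal H_2$-type Error Bounds on a Finite Time Interval}\label{sec:tl}
Now let $\bar T<\infty$, with no assumption on the spectrum of $A$. The matrices $\mathcal B$ and $\mathcal C$ may be indefinite, and $\dot{\mathcal V}$ acquires the term $+\|GX\|_F^2$. Absorbing it by Gronwall's lemma would lead to an exponential like \eqref{cT}. We use the commutator identity \eqref{id2} instead.

Let $b_j,f_j,c_j,g_j$ be the $j$th rows of $B,F,C^T,G^T$ in balanced coordinates. The diagonals of \eqref{bal} show that $\|b_j\|_2^2-\|f_j\|_2^2=\|c_j\|_2^2-\|g_j\|_2^2$. For $r<n$ we may thus define the rates
\begin{align*}
d_j:=\frac{\|b_j\|_2^2+\|g_j\|_2^2}{2\sigma_j}=\frac{\|c_j\|_2^2+\|f_j\|_2^2}{2\sigma_j},\qquad
\nu:=\sum_{j=1}^nd_j\min\Big\{1,\frac{\sigma_j^2}{\sigma_{r+1}^2}\Big\}.
\end{align*}
For an infinite horizon these formulas would give $d_j=|a_{jj}|$ and $\sigma_{r+1}^2\nu=\mu(\sigma_{r+1})$.

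\begin{thm}\label{thm:tl}
Let $\bar T<\infty$ and $1\le r<n$. With $\kappa$ from \eqref{kappa}, TLBT satisfies
\begin{align}\label{tlbound}
\epsilon\le2(1+\kappa)\,\sigma_{r+1}\sqrt\nu\,\big(1+2\sqrt{\nu\bar T}\big).
\end{align}
\end{thm}
\begin{proof}
Let $\gamma=\sigma_{r+1}$, so that $\gamma^2\nu=\sum_jd_j\sigma_j^2\min\{1,\theta_j^{-1}\}$. By \eqref{GX}, we have $\Gamma\dot X=A\Gamma X+(A\Psi-\Psi A)X$ and $\Gamma X(0)=0$. Hence
\begin{align}\label{duhamel}
CX(t)=C\Psi X(t)+\int_0^tC\expn^{A(t-s)}(A\Psi-\Psi A)X(s)\,ds.
\end{align}
Since $\Psi_{jj}^2\le\Psi_{jj}\le2\min\{1,\theta_j^{-1}\}$ and $\|c_j\|_2^2\le2\sigma_jd_j$, inequality \eqref{gram} gives
\begin{align}\label{first}
\|C\Psi X\|_{L^2_{\bar T}}\le2(1+\kappa)\gamma\sqrt\nu.
\end{align}
For $t\le\bar T$, the integral in \eqref{duhamel} involves $C\expn^{As}$ only for $s\in[0,\bar T]$, where its Gramian is $\Sigma$. The Cauchy--Schwarz inequality and \eqref{gram} therefore yield
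\begin{align*}
\Big\|\int_0^tC\expn^{A(t-s)}L_1L_2^TX(s)\,ds\Big\|_F\le(1+\kappa)\|\Sigma^{1/2}L_1\|_F\|\Sigma^{1/2}L_2\|_F
\end{align*}
for complex matrices $L_1,L_2$ of the same size with $n$ rows. The matrix $K_z(\mathcal B\Sigma-\Sigma\mathcal C)K_z$ in \eqref{id2} is a signed sum of four such products. In each of them, $L_1$ and $L_2$ are $K_zW$ and $\Sigma K_zW$ in some order, where $W$ runs through $B,F,C^T,G^T$. Denoting the rows of $W$ by $w_j$, we obtain from the inequality of arithmetic and geometric means and from \eqref{mean}
\begin{align*}
\gamma^{-2}\big\langle\|\Sigma^{1/2}K_zW\|_F\|\Sigma^{3/2}K_zW\|_F\big\rangle
&\le\frac1{2\gamma}\sum_j\sigma_j\|w_j\|_2^2(1+\theta_j)\big\langle|(K_z)_{jj}|^2\big\rangle\\
&=\frac1\gamma\sum_j\sigma_j\|w_j\|_2^2\min\{1,\theta_j^{-1}\}.
\end{align*}
The four right-hand sides add up to $4\gamma\nu$. So the integral in \eqref{duhamel} has Frobenius norm at most $4(1+\kappa)\gamma\nu$ for each $t\le\bar T$. Its $L^2_{\bar T}$ norm is at most $\sqrt{\bar T}$ times this number, and adding \eqref{first} proves the claim.
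\end{proof}

For dissipative systems, the rate $\nu$ grows at most polylogarithmically as $\sigma_{r+1}$ decreases.

\begin{lem}\label{lem:nu}
Let $\bar T<\infty$ and $r<n$. Let $(A,B,C)$ be a minimal, not necessarily balanced realization with $A+A^T\le0$. If $\ell\ge1$ is an integer with $\ell\ge\log(\bar T\|B\|_F\|C\|_F/\sigma_{r+1})$, then
\begin{align*}
\nu\le2(m+p)\,\ell\,\max\{\ell/\bar T,\ 21\|A\|_2\}.
\end{align*}
\end{lem}
\begin{proof}
Let $\gamma=\sigma_{r+1}$. From $\min\{1,\theta\}\le2\theta/(1+\theta)$ we get the coordinate-free estimate
\begin{align}\label{nutrace}
\nu\le\trace\big(B^T(P+\gamma^2Q^{-1})^{-1}B\big)+\trace\big(G(Q+\gamma^2P^{-1})^{-1}G^T\big).
\end{align}
Define $\tau\le\bar T$ by $\ell/\tau=\max\{\ell/\bar T,21\|A\|_2\}$. Let $q$ be the polynomial of degree less than $\ell$ with $\int_0^\tau q\pi\,dt=\pi(0)$ for all polynomials $\pi$ of degree less than $\ell$. Expansion in Legendre polynomials gives $\int_0^\tau q^2dt=\ell^2/\tau$, and hence $\int_0^\tau|q|\,dt\le\ell$.

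Put $B_b=\int_0^\tau q(t)\expn^{At}B\,dt$ and $B_a=B-B_b$. Each column of $B_b$ is reached by an input of energy $\ell^2/\tau$, so $\trace(B_b^TP^{-1}B_b)\le m\ell^2/\tau$. Since $\|\expn^{At}\|_2\le1$, the Taylor remainder of order $\ell$ of $\expn^{At}$ on $[0,\tau]$ has norm at most $(\tau\|A\|_2)^\ell/\ell!\le(\expn/21)^\ell\le\expn^{-2\ell}$. Therefore
\begin{align*}
\|B_a\|_F\le\ell\expn^{-2\ell}\|B\|_F\le\expn^{-\ell}\|B\|_F.
\end{align*}
With $\|Q\|_2\le\bar T\|C\|_F^2$ and the choice of $\ell$, this gives $\gamma^{-2}\trace(B_a^TQB_a)\le1/\bar T$. By \eqref{split}, the first trace in \eqref{nutrace} is at most $m\ell^2/\tau+1/\bar T\le2m\ell^2/\tau$.

For the second trace we exchange $P$ and $Q$ and argue with the function $t\mapsto\expn^{A^T(\bar T-t)}C^T$. It equals $G^T$ at $t=0$, and its $\ell$th derivative is bounded by $\|A\|_2^\ell\|C\|_F$ on $[0,\tau]$. This gives the bound $2p\ell^2/\tau$.
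\end{proof}

\begin{bem}
The factor $\kappa$ never exceeds the exponential \eqref{cT}. Let $F_1$ consist of the first $r$ rows of the balanced $F$, and put $\beta=\|\Sigma_1^{-1/2}F_1\|_2^2$. By the upper left block of \eqref{bal}, the reduced state satisfies
\begin{align*}
\tfrac{d}{dt}\,x_r^T\Sigma_1^{-1}x_r\le\|u\|_2^2+\beta\,x_r^T\Sigma_1^{-1}x_r.
\end{align*}
Since $\kappa$ is the norm of the map $u\mapsto\Sigma_1^{-1/2}x_r(\bar T)$, Gronwall's lemma gives $\kappa\le\expn^{\beta\bar T/2}\le c_{\bar T}$. Unlike $c_{\bar T}$, the number $\kappa$ is close to one whenever the reduced model approximately reproduces the Gramian $\Sigma_1$ in the relative sense. On the other hand, \eqref{tlbound} grows with $\bar T$ and does not reduce to \eqref{mu} as $\bar T\to\infty$.
\end{bem}

For dissipative systems one can avoid $\kappa$ by changing the method. We use the known device of shifting the spectrum before balancing, see, e.g.,~\cite{boess}. The resulting model need not be asymptotically stable.

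\begin{thm}\label{thm:shift}
Let $(A,B,C)$ be minimal with $A+A^T\le0$, and let $r<n$, $\bar T<\infty$ and $\alpha=1/(2\bar T)$. Let $(\hat A,\hat B,\hat C)$ be the unrestricted balanced truncation of order $r$ of $(A-\alpha I,B,C)$. Then $\hat h(t)=\hat C\expn^{(\hat A+\alpha I)t}\hat B$ satisfies
\begin{align*}
\|h-\hat h\|_{L^2_{\bar T}}\le7\,\|B\|_F\|C\|_F\sqrt{\frac{\bar T}{r+1}}.
\end{align*}
\end{thm}
\begin{proof}
The infinite Gramians $\hat P,\hat Q$ of the shifted system satisfy $\trace\hat P\le\bar T\|B\|_F^2$ and $\trace\hat Q\le\bar T\|C\|_F^2$. Its Hankel singular values $\hat\sigma_j$ are the singular values of $\hat Q^{1/2}\hat P^{1/2}$. Hence $(r+1)\hat\sigma_{r+1}\le\sum_j\hat\sigma_j\le\bar T\|B\|_F\|C\|_F$. By Theorem~\ref{thm:diss},
\begin{align*}
\|h-\hat h\|^2_{L^2_{\bar T}}\le\expn\int_0^\infty\expn^{-2\alpha t}\|h-\hat h\|_F^2\,dt\le16\expn\,\hat\sigma_{r+1}\|B\|_F\|C\|_F.
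\end{align*}
The claim follows from $16\expn<49$.
\end{proof}

\section{Practical Considerations}\label{sec:pr}
The bounds can be evaluated without forming the discarded part of the balanced realization. Let $P=Z_PZ_P^T$ and $Q=Z_QZ_Q^T$ in the original coordinates. Let $u_j,v_j$ be the left and right singular vectors of $Z_Q^TZ_P$, which the square root method computes anyway. The balanced rows are $b_j=\sigma_j^{-1/2}u_j^TZ_Q^TB$ and $g_j=\sigma_j^{-1/2}v_j^TZ_P^TG^T$. Therefore
\begin{align*}
\sigma_{r+1}^2\nu=\frac12\sum_{j=1}^n\big(\|B^TZ_Qu_j\|_2^2+\|GZ_Pv_j\|_2^2\big)\min\Big\{1,\frac{\sigma_{r+1}^2}{\sigma_j^2}\Big\}.
\end{align*}
For $\bar T=\infty$ the same sum, with $G=0$, equals $\mu(\sigma_{r+1})$. Its terms are nonnegative, and the norms in it do not depend on $r$. The evaluation of $\epsilon$ in~\cite{rk} requires a new $n\times r$ Sylvester equation for every order. Here BT needs no further matrix equation, and TLBT needs only the $r\times r$ matrix $P_r$. Our theorems concern exact Gramians, so low-rank approximations of $P$ and $Q$ yield estimates rather than certified bounds.

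For a system $E\dot x=Ax+Bu$ with $E=E^T>0$ and $A+A^T\le0$, Theorems~\ref{thm:diss} and~\ref{thm:shift} apply after the substitution $x\mapsto E^{1/2}x$. The two norms become $\|E^{-1/2}B\|_F$ and $\|CE^{-1/2}\|_F$. In a Galerkin discretization with bounded input and output operators, they are at most the Hilbert--Schmidt norms of these operators. The factor multiplying $\sigma_{r+1}$ in \eqref{dissbound} is then bounded independently of the mesh.

\section{Examples}\label{sec:ex}
All examples are treated analytically. We begin with the constants for BT. For $\omega>0$ let $\sigma_1=1+\omega^{-2}$, $\sigma_2=1$ and
\begin{align*}
A=\begin{bmatrix}-\frac1{2\sigma_1}&\omega\\-\omega&-\frac1{2\omega^2}\end{bmatrix},\qquad
B=\begin{bmatrix}1\\\omega^{-1}\end{bmatrix},\qquad C=\begin{bmatrix}1&-\omega^{-1}\end{bmatrix}.
\end{align*}
Substitution into \eqref{bal} shows that this realization is balanced for $\bar T=\infty$, and $A+A^T<0$. For $r=1$ we have $h_r(t)=\expn^{-t/(2\sigma_1)}$, and hence
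\begin{align*}
\epsilon^2=2\sigma_1+\omega^{-2}-2C\big(\tfrac1{2\sigma_1}I-A\big)^{-1}B\longrightarrow2\qquad(\omega\to\infty).
\end{align*}
At the same time $\trace(\Sigma_2B_2B_2^T)\to0$, $|\trace A|\to1/2$ and $\|B\|_F\|C\|_F\to1$. So the retained states cannot be left out of \eqref{tracebound}. Moreover, the constant $4$ in the bounds for $\epsilon$ cannot be lowered below $2$ in the trace bound, or below $\sqrt2$ in the dissipative bound.

Next, no method improves the rate in Theorem~\ref{thm:shift} uniformly over dissipative systems. The function $h(t)=r^{-1}\sum_{j=1}^r\cos(4\pi jt/\bar T)$ has a realization with skew-symmetric $A$ and $\|B\|_F=\|C\|_F=1$. On $L^2(0,\bar T/2)$, the kernel $h(t+s)$ has $2r$ singular values equal to $\bar T/(4r)$. Every model $\tilde h$ of order $r$ gives a kernel of rank at most $r$, so that
\begin{align*}
\frac{\bar T^2}{16r}\le\int_0^{\bar T/2}\!\!\int_0^{\bar T/2}|(h-\tilde h)(t+s)|^2\,dt\,ds\le\frac{\bar T}2\|h-\tilde h\|^2_{L^2_{\bar T}}.
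\end{align*}
Its error is thus at least $\sqrt{\bar T/(8r)}$.

Finally, TLBT admits no bound like \eqref{dissbound}, even for symmetric negative definite $A$ and a large gap between the singular values. The example has one input and one output, so $\epsilon$ is exactly the largest peak error over inputs of unit energy.

\begin{thm}\label{thm:counter}
For every $\eta>0$ there is a minimal system with $m=p=1$, diagonal $A\le-I$ and $\|B\|_F=\|C\|_F=1$ such that TLBT with $\bar T=1$ and $r=1$ gives
\begin{align*}
\sigma_1\le\eta,\qquad\sigma_2+\ldots+\sigma_n\le\eta\sigma_1,\qquad\epsilon\ge1/\eta.
\end{align*}
\end{thm}
\begin{proof}
We imitate a fast unstable mode on $[0,2]$ by stable ones. For a large integer $N$ let
\begin{align*}
f(\xi)=\xi^{-1}\big(2N(\expn^2\xi)^{-N}+N^{-1}\big).
\end{align*}
On and inside the Bernstein ellipse of $[\expn^{-2},1]$ with parameter $\exp(N^{-1/2})$, we have
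\begin{align*}
\operatorname{Re}(\expn^2\xi)\ge1-\tfrac12(\expn^2-1)\big(\cosh(N^{-1/2})-1\big)\ge1-2/N.
\end{align*}
So $f$ is analytic and of size $O(N)$ there. Its $k$th Chebyshev coefficient is therefore $O(N\exp(-kN^{-1/2}))$, see~\cite[Theorem~8.1]{trefethen}. For large $N$, the Chebyshev partial sum $q$ of degree $\lfloor N^{3/4}\rfloor$ satisfies $|f-q|\le1/(2N)$ on $[\expn^{-2},1]$. Hence $h_N(t):=\expn^{-t}q(\expn^{-t})=\sum_{k\ge1}\alpha_k\expn^{-kt}$ has the form
\begin{align*}
h_N(t)=2N\expn^{N(t-2)}+\delta(t),\qquad\frac1{2N}\le\delta(t)\le\frac2N\qquad(0\le t\le2).
\end{align*}
By the three-term recurrence, the monomial coefficients of the $k$th Chebyshev polynomial of $[\expn^{-2},1]$ have absolute sum at most $9^k$. Thus $S:=\sum_k|\alpha_k|$ satisfies
\begin{align*}
2N\le h_N(2)\le S\le\exp(O(N^{3/4})).
\end{align*}
We realize $h=h_N/S$ by $A=\diag(-k)$, $B_k=(|\alpha_k|/S)^{1/2}$ and $C_k=\operatorname{sign}(\alpha_k)B_k$, keeping only the indices with $\alpha_k\ne0$. This realization is minimal, $\|B\|_F=\|C\|_F=1$, and $2\le n\le\|A\|_2\le N^{3/4}+1$.

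Let $\mathcal H$ be the integral operator on $L^2(0,1)$ with kernel $h_N(t+s)$. With $\varphi(t)=\sqrt{2N}\expn^{N(t-1)}$, this kernel is $\varphi(t)\varphi(s)+\delta(t+s)$, and $\|\varphi\|_{L^2_1}\to1$. So the largest eigenvalue $\lambda$ of $\mathcal H$ tends to $1$, while all other singular values are at most $2/N$. Since the kernel is positive, the normalized eigenfunction $v$ for $\lambda$ can be taken nonnegative. It satisfies
\begin{align}\label{eig}
\lambda v(t)=\beta\varphi(t)+\int_0^1\delta(t+s)v(s)\,ds,\qquad\beta:=\int_0^1\varphi v\,ds\ge0.
\end{align}
Testing with $v$ gives $\lambda=\beta^2+O(1/N)$, so $\beta\to1$. The integral containing $\delta$ lies in $[0,2/N]$. It follows that $v(1)^2=2N(1+o(1))$ and $v(0)\to0$. For large $N$, equation \eqref{eig} also gives
\begin{align*}
\int_0^1v\,ds\ge\frac\beta\lambda\int_0^1\varphi\,ds\ge N^{-1/2},\qquad
v(0)\ge\frac1{2N\lambda}\int_0^1v\,ds\ge\tfrac13N^{-3/2}.
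\end{align*}

In time-limited balanced coordinates, the functions $\sigma_j^{-1/2}(C\expn^{At})_j$ and $\sigma_j^{-1/2}(\expn^{As}B)_j$ are the singular functions of $\mathcal H/S$. Hence $\sigma_1=\lambda/S\to0$ and $(\sigma_2+\ldots+\sigma_n)/\sigma_1=O(N^{-1/4})$. Both first singular functions equal $v$ up to a common sign. Thus $C_1B_1=\sigma_1v(0)^2$, and the first diagonal entry of \eqref{bal} gives
\begin{align*}
A_{11}=\tfrac12\big(v(1)^2-v(0)^2\big)=N(1+o(1)).
\end{align*}
Since $C_1B_1\ge\exp(-O(N^{3/4}))$ and $|h|\le1$, we conclude that $\epsilon\ge\|h_r\|_{L^2_1}-1\ge\exp(N(1-o(1)))$. It remains to choose $N$ large.
\end{proof}

In this family $\sigma_2\le N^{-2}$ and $\|A\|_2\le N^{3/4}+1$. Lemma~\ref{lem:nu} then shows that $\sigma_2\sqrt\nu(1+2\sqrt\nu)\to0$, whereas $\epsilon\to\infty$. Hence $\kappa$ cannot be replaced by a constant in \eqref{tlbound}.

\section{Conclusion}
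For asymptotically stable systems, BT minimizes the squared $\mathcal H_2$ error plus a multiple of the total damping up to the factor $18$, and the truncation threshold determines the multiple. The proof also gives a priori bounds in the first neglected singular value, with versions for dissipative and for stochastic systems. On a finite interval, the time-limited singular values alone do not certify TLBT. They do so together with the rate $\nu$ and the reduced Gramian, both of which are available without further large matrix equations. We have not determined the best constants, nor whether the factor $1+2\sqrt{\nu\bar T}$ in \eqref{tlbound} can be removed.

\begin{thebibliography}{99}
\bibitem{antoulas} A.~C. Antoulas. \emph{Approximation of Large-Scale Dynamical Systems}. SIAM, Philadelphia, 2005.
\bibitem{balle} B.~Balle, P.~Panangaden, and D.~Precup. Singular value automata and approximate minimization. arXiv:1711.05994.
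\bibitem{bgm} C.~Beattie, S.~Gugercin, and V.~Mehrmann. Model reduction for systems with inhomogeneous initial conditions. \emph{Systems Control Lett.}, 99:99--106, 2017.
\bibitem{becker} S.~Becker and C.~Hartmann. Infinite-dimensional bilinear and stochastic balanced truncation with error bounds. arXiv:1806.05322.
\bibitem{bennerredmann} P.~Benner and M.~Redmann. Model reduction for stochastic systems. \emph{Stoch. PDE: Anal. Comp.}, 3:291--338, 2015.
\bibitem{birman} M.~Sh. Birman and M.~Solomyak. Double operator integrals in a Hilbert space. \emph{Integral Equations Operator Theory}, 47:131--168, 2003.
\bibitem{boess} C.~Boess, A.~S. Lawless, N.~K. Nichols, and A.~Bunse-Gerstner. State estimation using model order reduction for unstable systems. \emph{Comput. Fluids}, 46:155--160, 2011.
\bibitem{enns} D.~F. Enns. Model reduction with balanced realizations: An error bound and a frequency weighted generalization. In \emph{Proc. 23rd IEEE Conf. Decision and Control}, pages 127--132, 1984.
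\bibitem{gawronski} W.~Gawronski and J.~Juang. Model reduction in limited time and frequency intervals. \emph{Int. J. Syst. Sci.}, 21:349--376, 1990.
\bibitem{glover} K.~Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Int. J. Control}, 39:1115--1193, 1984.
\bibitem{gcp} K.~Glover, R.~F. Curtain, and J.~R. Partington. Realisation and approximation of linear infinite-dimensional systems with error bounds. \emph{SIAM J. Control Optim.}, 26:863--898, 1988.
\bibitem{irka} S.~Gugercin, A.~C. Antoulas, and C.~Beattie. $\mathcal H_2$ model reduction for large-scale linear dynamical systems. \emph{SIAM J. Matrix Anal. Appl.}, 30:609--638, 2008.
\bibitem{hra} M.~Heinkenschloss, T.~Reis, and A.~C. Antoulas. Balanced truncation model reduction for systems with inhomogeneous initial conditions. \emph{Automatica}, 47:559--564, 2011.
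\bibitem{kabamba} P.~T. Kabamba. Balanced gains and their significance for $L^2$ model reduction. \emph{IEEE Trans. Autom. Control}, 30:690--693, 1985.
\bibitem{moore} B.~C. Moore. Principal component analysis in linear systems: Controllability, observability, and model reduction. \emph{IEEE Trans. Autom. Control}, 26:17--32, 1981.
\bibitem{pernebo} L.~Pernebo and L.~M. Silverman. Model reduction via balanced state space representations. \emph{IEEE Trans. Autom. Control}, 27:382--387, 1982.
\bibitem{redmann} M.~Redmann. An $L^2_T$-error bound for time-limited balanced truncation. arXiv:1907.05478.
\bibitem{rk} M.~Redmann and P.~K\"urschner. An $\mathcal H_2$-type error bound for time-limited balanced truncation. arXiv:1710.07572. Published as: An output error bound for time-limited balanced truncation. \emph{Systems Control Lett.}, 121:1--6, 2018.
\bibitem{trefethen} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, Philadelphia, 2013.
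\end{thebibliography}

\end{document}
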